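# On the accuracy cost of sparsification in alternative basis matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case rounding error of recursive matrix multiplication in alternative bases. Schwartz, Toledo, Vaknin and Wiernik stated that changing bases preserves the growth factor of a scheme. Dumas, Pernet and Sedoglavic could only prove a much larger bound, and left the discrepancy open.

First, we give an exact criterion. Each change of basis has its own growth rate, and the exponent of the standard basis bound remains valid if and only if none of the three rates exceeds the growth factor.

Second, we show that sparsification has a price. For every $\langle2\times2\times2:7\rangle$ scheme with integer coefficients and every sparsest output basis, the worst-case max-norm error after $\ell$ levels is $\Omega(14^\ell)$, whereas Strassen's growth factor is $12$. The rate $14$ is attained. For the usual implementations, the lower bound also holds with rounding to nearest, at every large enough precision. A second family of schemes shows that the max-norm factor of Dumas, Pernet and Sedoglavic can be within a constant of the true rate.

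Third, we recover the lost accuracy. A denser core, still with twelve additions, has leading constant $5$ and max-norm error factor at most $\frac{16}{3}12^\ell$. The sparsified accurate $2\times2$ algorithm of Dumas, Pernet and Sedoglavic also keeps the growth factors of its scheme, which lowers its proven Frobenius error exponent from $6.86$ to $3.33$.

## 1. Introduction

A change of basis reduces the number of additions in a recursive matrix product and leaves its multiplications unchanged. It does change the intermediate values that are rounded.

In this paper, we determine when this affects the exponent of the error bound, and we show that the sparsest bases can force a loss.

The error of $\ell$ recursive levels in the standard basis is governed by $\gamma^\ell$, where $\gamma$ is the *growth factor* of the scheme. In max-norm, Brent [6] obtained $\gamma=12$ for Strassen's algorithm [18]. Winograd's variant uses fewer additions and has $\gamma=18$. Bini and Lotti [4] treated general schemes, and their analysis was extended in [8, 1]. Dumas, Pernet and Sedoglavic [9] allowed different norms on the input and on the output, and used this to find more accurate schemes.

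Following Bodrato [5], Karstadt and Schwartz [15] factored a scheme into three changes of basis and a sparse *core*. For $\langle2\times2\times2:7\rangle$ schemes, each of the three core matrices can be brought down to ten non-zero coefficients. This gives twelve additions and the leading constant $5$. Minimizing the number of non-zero coefficients is the usual way to choose the bases [2, 9].

Schwartz, Toledo, Vaknin and Wiernik [16] stated that the growth factor is the same in any alternative basis. Dumas, Pernet and Sedoglavic could not reproduce this proof [9, Remark 24]. They proved a bound in which the growth factor of the core is multiplied by the norms of the three changes of basis [9, Theorem 23]. For Strassen's scheme, their Table 1 lists both values: $12$ and $80$. Experiments in [9, 10] show little loss.

We follow the account of [16] given in [9]. We have not examined the particular bases used in [16], nor the statements of its journal version.

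**Contributions.** We use the standard model of rounding, to first order in the machine precision.

- For any scheme, the product of [9] can be replaced by the maximum of $\gamma$ and of three rates, one for each basis. When this maximum exceeds $\gamma$, it is the true rate of the error (Theorem 5 and Corollary 6).
- Every integer $\langle2\times2\times2:7\rangle$ scheme with a sparsest output basis has max-norm error $\Omega(14^\ell)$. For Strassen's scheme with any sparsest core, the error is $\Theta(14^\ell)$ (Theorem 10). Thus the preservation statement fails already for Strassen's algorithm. For the usual implementations, actual rounding errors attain this rate at large precision (Theorem 13).
- For a family of twelve-addition cores, the true max-norm rate is of order $\gamma^2$, within a factor $36$ of the bound of [9] (Proposition 12).
- The constant $5$ and the factor $12$ can nevertheless be obtained together, with a core that is not sparsest (Theorem 14). The accurate $2\times2$ algorithm of [9] keeps its growth factors in the four pairs of norms considered there (Theorem 15).

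**Paper organization.** Section 2 presents the algorithms and the error model. Section 3 gives the general bounds. Section 4 proves the lower bounds along Strassen's orbit. Section 5 turns to rounding to nearest and to algorithms that avoid the loss.

## 2. Some representations of algorithms and of their errors

We identify a matrix with the vector of its coefficients, so that $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the max-norm. We fix $1\le p\le\infty$ and $2\le q\le\infty$, and write $q^\star$ for the conjugate exponent of $q$.

**Illustrating example.** Strassen's scheme computes
$$
\begin{aligned}
\rho_1&=a_{11}(b_{12}-b_{22}), & \rho_2&=(a_{11}+a_{12})b_{22},\\
\rho_3&=(a_{21}+a_{22})b_{11}, & \rho_4&=(a_{12}-a_{22})(b_{21}+b_{22}),\\
\rho_5&=(a_{11}+a_{22})(b_{11}+b_{22}), & \rho_6&=a_{22}(b_{21}-b_{11}),\\
\rho_7&=(a_{21}-a_{11})(b_{11}+b_{12}),
\end{aligned}
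$$
$$
AB=\begin{bmatrix}\rho_5+\rho_4-\rho_2+\rho_6&\rho_1+\rho_2\\ \rho_3+\rho_6&\rho_5+\rho_7+\rho_1-\rho_3\end{bmatrix}.\tag{1}
$$
The following alternative basis version is analysed in Section 5.2.

**Algorithm 1.**

1. *Input bases.* Keep the diagonal coefficients and set
$$\bar a_{12}=a_{11}+a_{12},\quad \bar a_{21}=a_{21}+a_{22},\quad \bar b_{12}=b_{12}-b_{22},\quad \bar b_{21}=b_{21}-b_{11}.$$
2. *Core.* Set $s=a_{11}+a_{22}$ and $t=b_{11}+b_{22}$, then
$$\rho_1=a_{11}\bar b_{12},\quad \rho_2=\bar a_{12}b_{22},\quad \rho_3=\bar a_{21}b_{11},\quad \rho_5=st,\quad \rho_6=a_{22}\bar b_{21},$$
$$\rho_4=(\bar a_{12}-s)(\bar b_{21}+t),\quad \rho_7=(\bar a_{21}-s)(\bar b_{12}+t),\quad h=(\rho_1+\rho_6)+\rho_5,$$
$$\bar c_{11}=h+\rho_4,\quad c_{12}=\rho_1+\rho_2,\quad c_{21}=\rho_3+\rho_6,\quad \bar c_{22}=h+\rho_7.$$
3. *Output basis.* Set $c_{11}=\bar c_{11}-c_{12}$ and $c_{22}=\bar c_{22}-c_{21}$.

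### 2.1. Alternative basis algorithms

An $\langle m\times k\times n:r\rangle$ *scheme* is a triple $[L;R;P]$ of real matrices such that $P(Lu\odot Rv)$ is the product of the $m\times k$ matrix $u$ by the $k\times n$ matrix $v$. Here $\odot$ is the entrywise product in $\mathbb R^r$. The growth factor of the scheme [9] is
$$
\gamma=\gamma_{p,q}=\Bigl\|\Bigl(\sum_{i=1}^r\|L_{i,*}\|_{q^\star}\|R_{i,*}\|_{q^\star}|P_{j,i}|\Bigr)_j\Bigr\|_p .
$$

An *alternative basis version* consists of factorizations
$$L=L'\phi,\qquad R=R'\psi,\qquad P=\nu P',$$
and of a linear straight-line program for each of the six factors. Its *core* is $[L';R';P']$. In Sections 2 and 3, the matrices $\phi,\psi,\nu$ may be rectangular, as in [3]. From Section 4 on, they are invertible.

At depth $\ell$, the algorithm applies $\phi^{\otimes\ell}$ and then $L'^{\otimes\ell}$ to the left input, and $\psi^{\otimes\ell}$ and then $R'^{\otimes\ell}$ to the right input. It forms the $r^\ell$ scalar products, and applies $P'^{\otimes\ell}$ and then $\nu^{\otimes\ell}$.

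Each Kronecker power is applied in $\ell$ *passes*. A pass runs the program along one tensor factor, once for each value of the other $\ell-1$ indices. These are exactly the operations of the recursive algorithm, with recursion down to scalars.

### 2.2. Rounding errors as families of bilinear maps

In the standard model [14], each operation $g$ multiplies its exact result by $1+\delta_g$, where $|\delta_g|\le\varepsilon$. Copies and sign changes are exact. The rounding of a constant counts as one more operation.

The *sensitivity* of $g$ is the derivative of the output with respect to $\delta_g$ at $\delta=0$. It is a bilinear map of the input. We assume that each of the three sides (left, right, output) has an operation of non-zero sensitivity.

**Definition 1.** Let $F=(\beta_s)_s$ be a finite family of bilinear maps between the same coordinate spaces. Let $\beta_{s,j}$ be the coefficient matrix of the $j$-th coordinate of $\beta_s$. The *gain* and the *weight* of $F$ are
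$$
N(F)=\max_{\substack{|\delta_s|\le1\\ \|u\|_q,\|v\|_q\le1}}\Bigl\|\sum_s\delta_s\beta_s(u,v)\Bigr\|_p,
\qquad
w(F)=\Bigl\|\Bigl(\sum_s\|\beta_{s,j}\|_{q^\star}\Bigr)_j\Bigr\|_p .
$$
The *error factor* $f(\ell)=f_{p,q}(\ell)$ is the gain of the family of all sensitivities at depth $\ell$.

Thus $f(\ell)$ is the least constant for which the model guarantees
$$\|\widehat C-AB\|_p\le f(\ell)\|A\|_q\|B\|_q\,\varepsilon+O(\varepsilon^2).$$
The gain is subadditive under unions and does not increase on passing to a subfamily. For $p=\infty$, it is the maximum of $\sum_s|\beta_s(u,v)_j|$ over $j$ and unit vectors $u,v$.

**Definition 2.** A factorization $L=L''\theta$ defines the family of maps
$$(u,v)\mapsto(\theta_{a,*}u)\,P(L''_{*,a}\odot Rv),$$
indexed by $a$. Factorizations of $R$ are treated in the same way. A factorization $P=\theta P''$ defines the family of maps
$$(u,v)\mapsto\theta_{*,c}\,P''_{c,*}(Lu\odot Rv),$$
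indexed by $c$.

The choices $\theta=\phi,\psi,\nu$ give the families $F_\phi,F_\psi,F_\nu$. Taking for $\theta$ the identity on the same sides gives $I_\phi,I_\psi,I_\nu$. The choices $\theta=L,R,P$ all give the family $\Pi$ of the $r$ terms of the scheme, and $w(\Pi)=\gamma$.

For invertible bases, write
$$A=\sum_a\phi_a(A)X_a,\qquad B=\sum_b\psi_b(B)Y_b,\qquad C=\sum_c\chi_c(C)Z_c,$$
where the $\phi_a,\psi_b$ are the rows of $\phi,\psi$ and the $Z_c$ are the columns of $\nu$. The members of $F_\phi,F_\psi,F_\nu$ are then $\phi_a(A)X_aB$, $\psi_b(B)AY_b$ and $\chi_c(AB)Z_c$. They do not depend on the scaling of the bases, and
$$
\begin{aligned}
w(F_\phi)&=n^{1/p}\Bigl\|\Bigl(\sum_a\|\phi_a\|_{q^\star}\|(X_a)_{s,*}\|_{q^\star}\Bigr)_s\Bigr\|_p,\\
w(F_\psi)&=m^{1/p}\Bigl\|\Bigl(\sum_b\|\psi_b\|_{q^\star}\|(Y_b)_{*,t}\|_{q^\star}\Bigr)_t\Bigr\|_p,\\
w(F_\nu)&=k^{1/q^\star}\Bigl\|\sum_c\|\chi_c\|_{q^\star}\,|Z_c|\Bigr\|_p ,
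\end{aligned}\tag{2}
$$
where $|Z_c|$ is taken entrywise.

## 3. Bounds on the accuracy of alternative basis algorithms

### 3.1. The growth rate of a basis

Let $F\otimes G$ denote the family of all tensor products of a member of $F$ by a member of $G$. The upper bound below extends to arbitrary families the recursive step of [4, 9].

**Lemma 3.** *We have $N(F)N(G)\le N(F\otimes G)\le w(F)N(G)$.*

*Proof.* For the first inequality, take tensor products of maximizers. For the second, write $F=(\beta_s)$ and $G=(\beta'_t)$, and cut $u,v$ into blocks $u_x,v_y$. The $j$-th block of $\sum_{s,t}\delta_{s,t}(\beta_s\otimes\beta'_t)(u,v)$ is
$$\sum_s\sum_{x,y}(\beta_{s,j})_{x,y}\sum_t\delta_{s,t}\,\beta'_t(u_x,v_y).$$
The innermost sum has $p$-norm at most $N(G)\|u_x\|_q\|v_y\|_q$. By Hölder's inequality, the block has norm at most
$$N(G)\sum_s\|\beta_{s,j}\|_{q^\star}\|u\|_q\|v\|_q .$$
It remains to take the $p$-norm over $j$. ∎

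By Fekete's lemma, each $\theta\in\{\phi,\psi,\nu\}$ therefore has a *growth rate*
$$\sigma_\theta=\lim_{\ell\to\infty}N(F_\theta^{\otimes\ell})^{1/\ell}=\sup_{\ell\ge1}N(F_\theta^{\otimes\ell})^{1/\ell},$$
and
$$N(F_\theta)\le\sigma_\theta\le w(F_\theta).\tag{3}$$
We set $\sigma=\max(\sigma_\phi,\sigma_\psi,\sigma_\nu)$.

Let $\gamma_0=k(mn)^{1/p}$. Applied to the standard bases, (2) gives $w(I_\theta)\le\gamma_0$. Each coefficient of $AB$ is a bilinear form of nuclear norm $k$. Hence $k\le\sum_i\|L_{i,*}\|_2\|R_{i,*}\|_2|P_{j,i}|$ for every $j$. Since $q^\star\le2$, this gives $\gamma_0\le\gamma$.

### 3.2. Forward error

On the side of $\theta$, let $G_\theta$ and $G'_\theta$ be the families of sensitivities, at depth one, of the operations of the change of basis and of the core program respectively.

**Lemma 4.** *Up to the order of the tensor factors, the sensitivities at depth $\ell$ form the union of $\Pi^{\otimes\ell}$ and of the families*
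$$
G_\theta\otimes I_\theta^{\otimes j}\otimes F_\theta^{\otimes(\ell-1-j)},\qquad
G'_\theta\otimes \Pi^{\otimes j}\otimes F_\theta^{\otimes(\ell-1-j)},
$$
*for $\theta\in\{\phi,\psi,\nu\}$ and $0\le j<\ell$.*

*Proof.* The scalar products give $\Pi^{\otimes\ell}$.

An operation on the left side computes a linear form $\lambda u$. Adding $1$ to its result changes the vector of left factors by some vector $\mu$. Its sensitivity is then $(\lambda u)P^{\otimes\ell}(\mu\odot R^{\otimes\ell}v)$.

Within a pass, $\lambda$ and $\mu$ are Kronecker products of $\ell$ vectors. On the active tensor factor, these are the vectors of the same operation at depth one. Any other factor has so far received a matrix $\theta'\in\{\mathrm{Id},\phi,L\}$, and has still to receive $L''\in\{L,L',\mathrm{Id}\}$ respectively. If the index on that factor is $a$, the two vectors there are $\theta'_{a,*}$ and $L''_{*,a}$.

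Entrywise products commute with Kronecker products. The sensitivities of the pass thus form the tensor product of the corresponding families. Each pass of $\phi^{\otimes\ell}$ moves one factor from $I_\phi$ to $F_\phi$. Each pass of $L'^{\otimes\ell}$ moves one factor from $F_\phi$ to $\Pi$. This gives the stated list, and the right side is symmetric.

On the output side, a sensitivity has the form $\mu\,\lambda(L^{\otimes\ell}u\odot R^{\otimes\ell}v)$, with $\lambda,\mu$ again Kronecker products. The passes move the factors from $\Pi$ to $F_\nu$, then from $F_\nu$ to $I_\nu$. ∎

No family in this list involves two different bases. This is why the three contributions do not multiply.

**Theorem 5.** *Every alternative basis algorithm satisfies*
$$
f(\ell)\le\gamma^\ell+\sum_{\theta\in\{\phi,\psi,\nu\}}\ \sum_{j=0}^{\ell-1}\bigl(w(G'_\theta)\gamma^j+w(G_\theta)\gamma_0^j\bigr)\sigma_\theta^{\ell-1-j}.\tag{4}
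$$
*Moreover, for some $c>0$ independent of $\ell$ and for each $\theta$,*
$$
f(\ell)\ge N(\Pi)^\ell,\qquad f(\ell)\ge c\,N\bigl(F_\theta^{\otimes(\ell-1)}\bigr)\ge c\,N(F_\theta)^{\ell-1}.\tag{5}
$$

*Proof.* For (4), add the gains of the families of Lemma 4. Remove the factors other than $F_\theta$ with Lemma 3, and use $N(F_\theta^{\otimes i})\le\sigma_\theta^i$.

For (5), keep only $\Pi^{\otimes\ell}$, or only a family with $j=0$, and use the first inequality of Lemma 3. By assumption, $G_\theta$ or $G'_\theta$ has positive gain. ∎

Since $\gamma_0\le\gamma$, summing the geometric progressions gives the following criterion.

**Corollary 6.**

1. *If $\sigma<\gamma$, then $f(\ell)=O(\gamma^\ell)$.*
2. *If $\sigma=\gamma$, then $f(\ell)=O(\ell\gamma^\ell)$.*
3. *If $\sigma>\gamma$, then $f(\ell)=O(\sigma^\ell)$ and $f(\ell)^{1/\ell}\to\sigma$.*

*In particular, $f(\ell)\le(\gamma+o(1))^\ell$ if and only if $\sigma\le\gamma$.*

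In the first two cases, we do not claim that the rate $\gamma$ is attained.

## 4. Lower bounds along Strassen's orbit

In this section, $p=q=\infty$ and all schemes are of type $\langle2\times2\times2:7\rangle$. We write $E_{st}$ for the matrix units and set
$$
A_\circ=\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad B_\circ=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad A_\circ B_\circ=2A_\circ .
$$

### 4.1. The sparsest bases of Strassen's scheme

**Lemma 7.** *For the scheme (1), each core matrix has at least ten non-zero coefficients.*

1. *If $P'$ has exactly ten, then $N(F_\nu)=\sigma_\nu=w(F_\nu)=14$.*
2. *If $L'$ has exactly ten, then $w(F_\phi)\le8$. The same holds for $R'$ and $F_\psi$.*

*Proof.* The columns of $P$ are the identity matrix and the three pairs
$$\{E_{11},E_{22}\},\qquad\{E_{12}-E_{11},\,E_{12}+E_{22}\},\qquad\{E_{21}+E_{11},\,E_{21}-E_{22}\}.$$
In each pair, the sum or the difference is $\pm\mathrm{Id}$. Modulo $\mathrm{Id}$, the pairs give three independent directions.

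No two columns are proportional. So at most four of them have a single non-zero coordinate in a given basis, and $P'$ has at least $4+3\cdot2=10$ non-zero coefficients.

In case of equality, the basis consists of four columns, up to scalars, and each other column has two non-zero coordinates. The basis meets every pair. If it contained a whole pair, the missing member of another pair would have three non-zero coordinates. Hence it consists of $\mathrm{Id}$ and of one member of each pair.

Let $E_{ss}$ be its member of the first pair. The form
$$\kappa(C)=c_{11}+c_{12}-c_{21}-c_{22}$$
vanishes on the three other basis elements. The coordinate along $E_{ss}$ is thus $\kappa$ if $s=1$, and $-\kappa$ if $s=2$.

Now $\kappa(A_\circ B_\circ)=8$. For $s=1$, one member of $F_\nu$ contributes $8$ to $c_{11}=2$, so the others contribute $-6$ in total. For $s=2$, all signs are reversed. Therefore $N(F_\nu)\ge14$.

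For the upper bound, let $s'=3-s$. Let $h\in\{0,1,2\}$ count the basis elements from the last two pairs that involve $E_{s's'}$. The coordinates along the elements from these two pairs are $c_{12}$ and $c_{21}$. The coordinate along $\mathrm{Id}$ has $1$-norm $1+h$. By (2), the output $(s,s)$ has weight
$$2\bigl(4+(1+h)+(2-h)\bigr)=14.$$
The output $(s',s')$ has weight $2(1+2h)\le10$, and the two others have weight $2$. With (3), this proves the first item.

The rows of $L$ have the same structure, with the form $a_{11}+a_{22}$ and the pairs
$$\{a_{11},a_{22}\},\qquad\{a_{12}+a_{11},\,a_{12}-a_{22}\},\qquad\{a_{21}-a_{11},\,a_{21}+a_{22}\}.$$
So the same description of the sparsest bases applies. Call $\sum_a\|\phi_a\|_1|(X_a)_{st}|$ the cost of $a_{st}$. The diagonal coefficients cost $1$ and $3$. An off-diagonal coefficient is a basis form of norm $2$ plus or minus a diagonal coefficient, so it costs at most $5$. Each row of $A$ thus costs at most $8$, and $w(F_\phi)\le8$. The proof for $R$ is the same, with columns in place of rows. ∎

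### 4.2. All schemes with integer coefficients

A *triangle* is a triple $x=(x_1,x_2,x_3)$ of vectors of $\mathbb R^2$ with zero sum and $\det(x_1,x_2)=\pm1$. We write $(a,b)^\perp=(-b,a)$ and
$$[x,y]=x_1y_2^\intercal-x_2y_1^\intercal=x_2y_3^\intercal-x_3y_2^\intercal=x_3y_1^\intercal-x_1y_3^\intercal .$$
Descriptions of Strassen's orbit by triples of vectors are known; see [7, 11]. We need the following one.

**Lemma 8.** *For every scheme there are triangles $x,y,z$ such that its seven terms are, up to sign,*
$$
x_iy_j^\intercal\otimes y_k^\perp z_i^\intercal\otimes x_k^\perp (z_j^\perp)^\intercal\quad(\{i,j,k\}=\{1,2,3\}),
\qquad [x,y]\otimes[y^\perp,z]\otimes[x^\perp,z^\perp].\tag{6}
$$
*If the scheme has integer coefficients, so do the triangles.*

*Proof.* The scheme (1) corresponds to
$$x=(e_1,\,-e_2,\,e_2-e_1),\qquad y=z=(e_2,\,e_1,\,-e_1-e_2).\tag{7}$$
By de Groote's theorem ([12]; see [9, Theorem 9]), the terms of any real scheme are, up to order, those of (1) after a substitution $(A,B)\mapsto(U^\intercal AV,V^{-1}BW)$ and the inverse correction on the output. Here $U,V,W$ are real of determinant $\pm1$. This substitution replaces $x,y,z$ by $Ux,Vy,Wz$, because $(U^{-1})^\intercal v^\perp=\pm(Uv)^\perp$.

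Suppose that the terms are integer tensors. In a term of the first kind, contract the two $y$ indices and the two $z$ indices. The result is $\pm x_i(x_k^\perp)^\intercal$, which is therefore an integer matrix for all $i\ne k$. Since the $x_i$ sum to zero, the product of any two coordinates of $x$, equal or not, is an integer.

All these coordinates are thus integer multiples of the same $\sqrt d$, with $d$ squarefree. Then $d$ divides $\det(x_1,x_2)=\pm1$, so $d=1$. The same argument applies to $y$ and $z$. ∎

**Proposition 9.** *An integer scheme satisfies $N(\Pi)\ge14$, unless it is the scheme (1) up to signed permutations of rows and columns.*

*Proof.* We first describe an integer triangle $x$. Two of its vectors $(a,b)$ and $(c,d)$ cannot satisfy $ab>0>cd$, since then $|ad-bc|\ge2$. So there is $\alpha_x\in\{\pm1\}^2$ with
$$|\alpha_x\cdot x_i|=\|x_i\|_1\qquad(i=1,2,3).$$
In particular, one of the three norms is the sum of the other two. Let $D_x$ be their product.

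Call $x$ *small* if the norms are $1,1,2$. Then $D_x=2$, and $x$ is determined, up to a signed permutation of coordinates, by the index of its long vector.

If $x$ is not small, then $D_x\ge6$. Moreover, one of the two coordinates is non-zero on all three vectors. Indeed, two vectors would otherwise lie on the axes, and both would have norm $1$. The three values of this coordinate sum to zero, so their product is at least $2$ in absolute value.

Now take the sign matrices $A=\alpha_x\alpha_y^\intercal$ and $B=\alpha_{y^\perp}\alpha_z^\intercal$. The absolute values of the first six terms of (6) at the output $(s,t)$ sum to
$$
S_{st}=\sum_{\{i,j,k\}=\{1,2,3\}}\|x_i\|_1\|y_j\|_1\|y_k\|_1\|z_i\|_1\,|(x_k^\perp)_s|\,|(z_j^\perp)_t|\ \le\ N(\Pi).
$$

*Case 1: $x$ or $z$ is not small.* Suppose that $x$ is not small, and choose $s$ with $\prod_k|(x^\perp_k)_s|\ge2$. Summing over $t$ replaces the last factor by $\|z_j\|_1$. The arithmetic–geometric mean inequality gives
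$$S_{s1}+S_{s2}\ge6\,(2D_xD_y^2D_z^2)^{1/3}\ge6\cdot192^{1/3}>34.$$
Hence $N(\Pi)>17$. For $z$, sum over $s$ instead.

In the next two cases, choose $(s,t)$ such that the integer $[x^\perp,z^\perp]_{st}$ is non-zero. For $j\ne k$, we then have
$$|(x_k^\perp)_s(z_j^\perp)_t|+|(x_j^\perp)_s(z_k^\perp)_t|\ge1.$$
Grouping the two terms with the same $i$ gives
$$S_{st}\ge3\,(D_xD_y^2D_z)^{1/3}.\tag{8}$$

*Case 2: $y$ is not small.* By (8), $N(\Pi)\ge3\cdot144^{1/3}>15$.

*Case 3: all triangles are small, and the long index of $y$ differs from those of $x$ and $z$.* By (8), $S_{st}\ge3\cdot16^{1/3}>7$. Up to sign, the triples $(\alpha_x\cdot x_i)_i$ and $(\alpha_y\cdot y_i)_i$ are different arrangements of $(1,1,-2)$. So the form $[x,y]$ takes the value $\pm3$ on $A$. Likewise, $[y^\perp,z]$ takes the value $\pm3$ on $B$. The seventh term adds at least $9$, and $N(\Pi)>16$.

*Case 4: all triangles are small, and exactly one of $x,z$ has the same long index as $y$.* Transposing the product replaces $(x,y,z)$ by $(z,y^\perp,x)$, so we may assume that it is $x$. After relabelling and signed permutations, $x$ and $y$ are as in (7) and $z=(-e_1-e_2,e_1,e_2)$. The scheme then computes
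$$
\begin{aligned}
c_{12}={}&a_{11}(b_{11}+b_{12}-b_{21}-b_{22})+a_{22}(b_{11}-b_{21})\\
&+(a_{12}-a_{22})b_{22}+(a_{11}+a_{22})(b_{21}+b_{22}-b_{11}).
\end{aligned}
$$
Take $a_{11}=a_{22}=b_{11}=b_{12}=1$ and $a_{12}=b_{21}=b_{22}=-1$. The four terms are $4,2,2,-6$, so $N(\Pi)\ge14$.

In the remaining case, all triangles are small and have the same long index. Relabelling and signed permutations then give (7). ∎

**Theorem 10.** *Consider an alternative basis version of an integer $\langle2\times2\times2:7\rangle$ scheme, with real invertible bases. Suppose that $P'$ has ten non-zero coefficients, which is the minimum. Then, whatever the straight-line programs,*
$$f_{\infty,\infty}(\ell)=\Omega(14^\ell).$$
*If the scheme is Strassen's and $L',R',P'$ each have ten non-zero coefficients, then $f_{\infty,\infty}(\ell)=\Theta(14^\ell)$.*

*Proof.* The minimum is ten for all schemes, by Lemma 7 and de Groote's theorem. Signed permutations preserve gains. By Proposition 9 and Lemma 7, one of $N(\Pi)$ and $N(F_\nu)$ is at least $14$, and (5) applies. Under the last hypothesis, $\gamma=12$ and $\sigma=14$, so Corollary 6 gives the upper bound. ∎

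For matrices of order $K=2^\ell$, the exponent is thus $\log_2 14\approx3.807$, instead of $\log_2 12\approx3.585$.

**Remark 11.** Integrality cannot be dropped. Take Strassen's scheme with a sparsest core whose output basis contains $E_{11}$. Multiply the first row of $A$ and the first column of $B$ by $\lambda$, and undo this on the output. The weight $14$ in Lemma 7 becomes $2+8/\lambda+4/\lambda^2$. At $\lambda=1$, all other output weights of $\Pi,F_\phi,F_\psi,F_\nu$ are at most $12$. Hence $\max(\gamma,\sigma)<14$ for $\lambda$ slightly larger than $1$.

### 4.3. A family on which the product bound is nearly attained

In max-norm, the growth factor given by [9, Theorem 23] is
$$\gamma_{\mathrm{prod}}=\gamma([L';R';P'])\,\|\phi\|\,\|\psi\|\,\|\nu\|,$$
where the norm of a change of basis is its largest absolute row sum.

**Proposition 12.** *For every $\lambda\ge1$, there is an alternative basis algorithm whose core has twelve additions and no scaling, such that*
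$$\gamma=4(\lambda+1+\lambda^{-1}),\qquad\gamma_{\mathrm{prod}}=144\lambda^2,\qquad f_{\infty,\infty}(\ell)=\Omega\bigl((4\lambda^2+4\lambda+2)^\ell\bigr).$$

*Proof.* Let $D=\operatorname{diag}(1,\lambda)$. The scheme applies (1) to $DA$ and $BD^{-1}$, and maps the result $C'$ to $D^{-1}C'D$. Each diagonal output has weight $2(1+\lambda)(1+\lambda^{-1})+2\lambda+2\lambda^{-1}$, and the other two have weight $4$. This gives $\gamma$.

On the input sides, use Algorithm 1, with the scalings included in $\phi$ and $\psi$. End the core with the six additions
$$h=\rho_5+\rho_6+\rho_7,\quad w_1=\rho_1+h,\quad w_2=\rho_2-h,\quad w_3=\rho_3+\rho_6,\quad w_4=\rho_4-\rho_7 .$$
The output change of basis is
$$c_{11}=w_4-w_2,\quad c_{12}=\lambda(w_1+w_2),\quad c_{21}=w_3/\lambda,\quad c_{22}=w_1-w_3 .$$
The four outputs of the core have weights $15,15,2,18$. The changes of basis have norms $2\lambda,2,2\lambda$. This gives $\gamma_{\mathrm{prod}}$.

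Finally, $w_1=\lambda c_{21}+c_{22}$ and $w_2=c_{12}/\lambda-w_1$. At $(A_\circ,B_\circ)$, the output $c_{12}$ shows that
$$N(F_\nu)\ge\lambda(|w_1|+|w_2|)=4\lambda^2+4\lambda+2 .$$
We conclude by (5). ∎

As $\lambda$ grows, the true error exponent is asymptotic to $2\log_2\gamma$. The exponent given by [9] exceeds it by at most $\log_2 36$.

## 5. Algorithms in floating-point arithmetic

### 5.1. Rounding to nearest

The standard model lets all the $\delta_g$ be chosen freely. We now show that actual rounding errors reach the rate $14$. We use binary arithmetic with $t$-bit significands, $\varepsilon=2^{-t}$, rounding to nearest with ties to even, and an unbounded exponent range.

**Theorem 13.** *Consider an integer $\langle2\times2\times2:7\rangle$ scheme in invertible alternative bases. Suppose that $P'$ has ten non-zero coefficients, all equal to $\pm1$, and is evaluated row by row. Suppose that the other linear programs use only additions, subtractions and sign changes. Then, for each $\ell\ge1$ and every large enough $t$, there are non-zero floating-point matrices $A,B$ of order $2^\ell$ such that*
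$$\|\widehat C-AB\|_\infty\ge\tfrac15\,14^\ell\,\|A\|_\infty\|B\|_\infty\,\varepsilon .$$

*Proof.* We prescribe the last bits of the products, in such a way that the algorithm discards them all.

*Step 1: chains.* Let $\pi_i(A,B)$ be the $7^\ell$ products, and let $Q=P^{\otimes\ell}$. The $\pi_i$ are linearly independent bilinear forms. For $\ell=1$, this holds because six products do not suffice [19], and it passes to tensor powers.

As in Theorem 10, one of $\Pi^{\otimes\ell}$ and $F_\nu^{\otimes\ell}$ has gain at least $14^\ell$. Up to sign, its members are $h_i(A,B)\,Q_{*,i}$ for $i$ in a set $J$, where $h_i$ is a value computed by the algorithm.

For $\Pi^{\otimes\ell}$, the set $J$ contains all indices and $h_i=\pi_i$.

For $F_\nu^{\otimes\ell}$, recall that four columns of $P'$ have a single non-zero coefficient, in four different rows. The set $J$ consists of the $\ell$-tuples of these columns. For $i\in J$, the product $\pi_i$ reaches a single output $h_i$ of the core, through a single chain of additions. These chains are disjoint. The other operands along a chain do not depend on any product indexed by $J$.

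*Step 2: leading bits.* Choose an output $j$ and dyadic matrices $A_0,B_0$ of max-norm less than $1$ such that
$$\sum_{i\in J}|h_i(A_0,B_0)|\,|Q_{j,i}|\ge0.9\cdot14^\ell .$$
After a small perturbation, no product and no value on a chain is zero or plus or minus a power of two.

For such a value $y$, let $d(y)$ be the power of two with $|y|<d(y)\le2|y|$. The floating-point numbers near $y$ are the multiples of $\varepsilon d(y)$. All values of $d$ below are taken at $(A_0,B_0)$.

For $i\in J$, set $\tau_i=\pm d(h_i)/4$, with the sign of $Q_{j,i}$. For the other $i$, set $\tau_i=0$. Let $M$ be a power of two exceeding four times the absolute value of every input and intermediate value of the exact computation on $(A_0,B_0)$.

*Step 3: trailing bits.* Let $\eta>0$ be smaller than every $d(\pi_i)/8$. Take real matrices $A',B'$ with algebraically independent coefficients. The numbers $\pi_i(A',B')$ are linearly independent over $\mathbb Q$.

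By Kronecker's theorem [13, Theorem 444], the real multiples of a vector with this property are dense modulo $M$. We can thus scale $A'$, and then approximate both matrices by dyadic ones $A_1,B_1$, so that
$$\pi_i(A_1,B_1)\in M\mathbb Z+\tau_i+\eta_i,\qquad|\eta_i|<\eta,\qquad\text{for all } i.$$
Set $A=A_0+2^{-\lfloor t/2\rfloor}A_1$ and $B=B_0+2^{-\lceil t/2\rceil}B_1$. For large $t$, their coefficients are multiples of $\varepsilon M$, and
$$\pi_i(A,B)=s_i+\varepsilon(\tau_i+\eta_i),\qquad s_i\in\varepsilon M\mathbb Z .$$

*Step 4: the computation.* As $t\to\infty$, every computed value tends to its exact value at $(A_0,B_0)$. Every multiple of $\varepsilon M$ of absolute value less than $M$ is a floating-point number. So, for large $t$, the input is representable and all operations before the products are exact. Note also that $\varepsilon M$ is an even multiple of each spacing $\varepsilon d(y)$.

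The product $\pi_i$ is rounded to $s_i+\varepsilon\tau_i'$, where

- $\tau'_i=\tau_i$ if $|\tau_i|\ge d(\pi_i)$;
- $\tau_i'\in\{0,2\tau_i\}$ if $|\tau_i|=d(\pi_i)/2$;
- $\tau'_i=0$ otherwise.

In particular, $\tau_i'=0$ if $i\notin J$ or $h_i=\pi_i$. In every case, $|\tau_i'|$ is zero or a power of two not exceeding $d(h_i)/2$.

Each addition on a chain adds a multiple of $\varepsilon M$ and rounds. It keeps the residue $\pm\varepsilon\tau_i'$ if this is at least the local spacing. Otherwise it erases the residue, since ties go to even. The residue is therefore erased at $h_i$ at the latest. All remaining operations act on multiples of $\varepsilon M$ and are exact.

The computed output is thus $Q\,(s_i)_i$. Its error at $j$ is
$$
\varepsilon\Bigl|\sum_iQ_{j,i}(\tau_i+\eta_i)\Bigr|\ \ge\ \varepsilon\Bigl(\frac{0.9}{4}\,14^\ell-\eta\sum_i|Q_{j,i}|\Bigr).
$$
This exceeds $\varepsilon\,14^\ell/5$ for small $\eta$. Finally, $\|A\|_\infty$ and $\|B\|_\infty$ are less than $1$ for large $t$. ∎

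The gap between $12$ and $14$ opens slowly. The quantity $14^\ell$ exceeds the bound $(1+15\ell)12^\ell$ quoted in [9, Table 1] only from $\ell=42$ on. It is therefore not surprising that experiments do not reveal it.

### 5.2. Twelve additions with Strassen's growth factor

Each core matrix of Algorithm 1 has twelve non-zero coefficients, so Theorem 10 does not apply. The core still needs only twelve additions, because $s$, $t$ and $h$ are shared.

**Theorem 14.** *For $K=2^\ell$, Algorithm 1 multiplies matrices of order $K$ with*
$$5K^{\log_27}-4K^2+\tfrac32K^2\log_2K$$
*operations, and*
$$f_{\infty,\infty}(\ell)\le\tfrac{16}{3}\,K^{\log_212}.$$
*For all $p,q\in\{2,\infty\}$, it satisfies $f_{p,q}(\ell)=O(\gamma_{p,q}^\ell)$, with the growth factors of Strassen's scheme.*

*Proof.* The cost of the core satisfies $T(K)=7T(K/2)+3K^2$ and $T(1)=1$. Each change of basis makes $\ell$ passes of $K^2/2$ additions. This gives the operation count.

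The three bases are
$$
\begin{aligned}
X&:\ E_{11}-E_{12},\ E_{12},\ E_{21},\ E_{22}-E_{21};\\
Y&:\ E_{11}+E_{21},\ E_{12},\ E_{21},\ E_{22}+E_{12};\\
Z&:\ E_{11},\ E_{12}-E_{11},\ E_{21}-E_{22},\ E_{22}.
\end{aligned}
$$
In max-norm, (2) gives $\sigma_\phi,\sigma_\psi\le4$ and $\sigma_\nu\le6$. Also $\gamma_0=2$, and $w(G_\theta)=2$ on all three sides.

Consider the sensitivities of the core at the output $c_{11}$.

- On the left, the operations $s$ and $\bar a_{12}-s$ contribute $(a_{11}+a_{22})(b_{11}-b_{21})$ and $\rho_4$, each of $1$-norm $4$.
- On the right, the operations $t$ and $\bar b_{21}+t$ contribute $(a_{11}+a_{12})(b_{11}+b_{22})$ and $\rho_4$, each of $1$-norm $4$.
- On the output side, the values $\rho_1+\rho_6$, $h$, $\bar c_{11}$ and $c_{12}$ contribute the norms $4,4,4,2$.

The output $c_{22}$ is symmetric, and the other two outputs have smaller weights. Hence $w(G'_\phi)=w(G'_\psi)=8$ and $w(G'_\nu)=14$. By (4),
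$$
f(\ell)\le12^\ell+2(12^\ell-4^\ell)+2(4^\ell-2^\ell)+\tfrac73(12^\ell-6^\ell)+\tfrac12(6^\ell-2^\ell)\le\tfrac{16}3\,12^\ell .
$$
In the other norms, (2) gives the bounds of Table 1, and $\sigma<\gamma$ in each case. ∎

For comparison, the classical bound for Strassen's original algorithm, whose leading constant is $7$, is $6K^{\log_212}-5K$ [14, Theorem 23.2]. We claim no novelty for the operation count alone; see [5, 15, 17].

| $(p,q)$ | $(\infty,\infty)$ | $(2,2)$ | $(\infty,2)$ | $(2,\infty)$ |
|---|---|---|---|---|
| Strassen's scheme: $\gamma$ | 12 | 10.46 | 6.83 | 17.89 |
| Algorithm 1: upper bound on $\sigma$ | 6 | 5.66 | 3.42 | 8.95 |
| Accurate scheme of [9]: $\gamma$ | 17.48 | 10.01 | 5.97 | 27.71 |
| Its bases: upper bound on $\sigma$ | 10.62 | 6.91 | 5.19 | 12.41 |
| Its alternative basis factor in [9] | 183.54 | 115.38 | 95.55 | 233.43 |

*Table 1. Growth factors from [9], and bounds on the growth rates of the bases from (2) and (3).*

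### 5.3. The accurate variant of Dumas, Pernet and Sedoglavic

The accurate scheme of [9] has coefficients in $\mathbb Q(\sqrt3)$. Table 2 lists the bases of [9, §5.7], together with their duals.

| $\phi_a$ | $X_a$ | $\psi_b$ | $Y_b$ | $\chi_c$ | $Z_c$ |
|---|---|---|---|---|---|
| $0,0,0,2\xi$ | $\frac12(-\xi,-1,1,3\xi)$ | $0,2\xi,0,0$ | $\frac12(1,3\xi,\xi,1)$ | $\frac12(-3\xi,-1,1,\xi)$ | $-2\xi,0,0,0$ |
| $0,1,0,\xi$ | $-\xi,1,0,0$ | $1,-\xi,0,0$ | $1,0,-\xi,0$ | $0,-1,0,-\xi$ | $\xi,-1,0,0$ |
| $0,0,1,-\xi$ | $\xi,0,1,0$ | $0,\xi,0,-1$ | $0,0,\xi,-1$ | $0,0,-1,\xi$ | $-\xi,0,-1,0$ |
| $\frac12(-3\xi,-1,1,-3\xi)$ | $-2\xi,0,0,0$ | $\frac12(-1,3\xi,-3\xi,-1)$ | $0,0,-2\xi,0$ | $0,0,0,2\xi$ | $\frac12(3\xi,-1,1,3\xi)$ |

*Table 2. Bases of the accurate variant, in row-major order, with $\xi=1/\sqrt3$.*

**Theorem 15.** *With these bases and any straight-line programs, the accurate scheme of [9] satisfies $f_{p,q}(\ell)=O(\gamma_{p,q}^\ell)$ for all $p,q\in\{2,\infty\}$.*

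*Proof.* For both input bases, the vector inside the $p$-norm in (2) is
$$(4+6\xi,\ 2+2\xi)\ \text{ if } q=\infty,\qquad\bigl(\tfrac{8+2\sqrt6}{3},\ 4\xi\bigr)\ \text{ if } q=2 .$$
For the output basis, it is
$$(3+4\xi,\ 1+2\xi,\ 1+2\xi,\ 1)\ \text{ if } q=\infty,\qquad\bigl(\tfrac{11}3,\sqrt3,\sqrt3,1\bigr)\ \text{ if } q=2 .$$
This gives the fourth row of Table 1. In each column $\sigma<\gamma$, and Corollary 6 applies. ∎

In the column order of Table 1, the proven error exponents drop from $7.52,\ 6.86,\ 6.58,\ 7.87$ to $4.13,\ 3.33,\ 2.58,\ 4.80$. The logarithmic factor also disappears.

### 5.4. Changing bases near the leaves only

When $\sigma$ is large or unknown, the loss can be moved into the lower-order terms of the cost.

**Proposition 16.** *Suppose that $r>e=\max(mk,kn,mn)$ and $\gamma>\gamma_0$. Suppose that an alternative basis version of the scheme takes $(c+o(1))r^\ell$ operations. For every function $h(\ell)\to\infty$, there is an algorithm with the same products, $(c+o(1))r^\ell$ operations and error factor $O(h(\ell)\gamma^\ell)$.*

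*Proof.* Run $\ell-d$ levels in the standard basis. Compute each of the $r^{\ell-d}$ block products by the alternative basis algorithm of depth $d$. The upper levels cost $O(r^{\ell-d}e^d)$ operations. The total cost is thus $(c+o(1))r^\ell$ whenever $d\to\infty$.

As in Lemma 4, each upper pass has sensitivities $G\otimes\Pi^{\otimes j}\otimes I_\theta^{\otimes(\ell-1-j)}$, with $G$ fixed on each side. Their total gain is $O(\sum_j\gamma^j\gamma_0^{\ell-1-j})=O(\gamma^\ell)$.

The other sensitivities form the tensor product of $\Pi^{\otimes(\ell-d)}$ by those of depth $d$. By Lemma 3, their gain is at most $\gamma^{\ell-d}f(d)$. It suffices to let $d$ grow so slowly that $f(d)\le h(\ell)\gamma^d$. ∎

This applies to the accurate variant of Smirnov's $\langle3\times3\times6:40\rangle$ scheme in [9]. The modified algorithm keeps the leading constant of the sparsified one. Its max-norm error factor is $O(h(\ell)\,134^\ell)$, whereas [9] gives $O(\ell\,7050^\ell)$ for the unmodified algorithm.

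## 6. Conclusion and future work

The exponent of the standard error bound survives a change of basis exactly when the three growth rates are at most the growth factor. This holds for the accurate $2\times2$ algorithm of [9] and for Algorithm 1. In max-norm, it fails for every sparsest core of Strassen's scheme, and no other integer seven-product scheme with a sparsest core gets below the rate $14$.

A search for good bases should therefore count additions after common sub-expression elimination, and should test the inexpensive weights (2).

Two questions remain. We do not know the least max-norm rate of a sparsest core over the whole real orbit; by Remark 11, it is below $14$. We also do not know whether every real seven-product scheme has a twelve-addition core with $\sigma\le\gamma$.
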